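# On the Effects of Playback Buffers in Content-Centric Mobile Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—A content-centric mobile network is studied in which each of $n$ nodes caches $S$ subpackets, moves according to the reshuffling model, and must play a requested object of $K$ subpackets in order, using a buffer of $B$ subpackets. Delivery is single-hop: in each of its allocated slots, a node downloads one subpacket from one node in its cell, which has area $a$. Malik, Lim, and Shin analyzed two reception strategies for this network and left the playback buffer aside. We determine what the buffer is worth, over all error-free codes whose control decisions do not depend on the values of the data. Nonlinear codes and codes across objects are allowed. When $B\to\infty$ and $B=o(K)$, expected delays $K/\rho_m$ for the objects $m$ are achievable, up to factors $1+o(1)$, if and only if
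$$\sum_m\Big[1+\frac{1-\rho_m}{\rho_m}\ln(1-\rho_m)\Big]\le \frac{BnaS}{K}.$$
The optimum is attained by collecting several short maximum distance separable (MDS) codewords at once. If storage is scarce, the delay of uncoded sequential reception is divided by $(2+o(1))B$. We also find the asymptotically exact delay region for $B\ge K$ and the order of the optimal average delay for every $B$. Finally, for $B\ge K$ and a library of size $\Theta(naS)$, we find the least start-up delay that can be guaranteed for all objects.

## I. Introduction

Caching at mobile devices lets users obtain content from whichever devices they happen to meet. Coding makes these meetings more productive, because any new coded piece of an object is useful. A video, however, is played in order, and pieces that arrive early must wait in a buffer. This paper asks how much of the coding gain survives when that buffer is limited.

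### A. Prior Work

Alfano, Garetto, and Leonardi [2] studied throughput and delay in content-centric networks under reshuffling mobility. Malik, Lim, and Shin [1] added subpacketization, so that one contact carries only one of the $K$ subpackets of an object. They compared uncoded caching with sequential reception against MDS-coded caching with random reception, and found a gain of up to order $K$ for the latter. They observed that random reception does not suit streaming, and they placed playback buffers outside their scope. Their optimality statements concern the allocation of storage within each of the two strategies. Ozfatura *et al.* [3] reduced rebuffering in small-cell networks by MDS-coding fragments of a video separately, and optimized the fragmentation within that family.

Collecting several segments concurrently is standard in periodic video broadcast [4], also with erasure-coded segments [5]. Tight bounds on the start-up delay are known there [6], including for receivers of limited bandwidth [7]. A broadcast receiver follows a designed schedule, whereas a mobile node chooses among random neighbors.

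Priority encoding transmission [8] and symmetric multilevel diversity coding [9] show that separate encoding is optimal when each message must be recoverable from every set of shares of a given size. Their decoders have no memory limit. Expected delay is a different criterion, and in a related sampling model joint encoding does lower the expected time to retrieve one symbol [10].

Gupta, Guruswami, and Singhal [11] proved that in-order decoding of $k$ bits with $s$ bits of memory needs code length $\Omega(k^2/s)$ under adversarial errors. The idea of bounding the output of a short time interval by its input plus the memory goes back at least to Borodin and Cook [12].

### B. Main Contribution

We add a playback buffer to the single-hop model of [1] and remove the restriction to particular codes. The contributions are as follows.

- We characterize the achievable expected delays up to factors $1+o(1)$ when $B\to\infty$ with $B=o(K)$, and when $B\ge K$. In both regimes, coding across objects gives no first-order gain.
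- We present a staggered reception strategy that is optimal in the first regime. It needs asymptotically at most half the storage of fetching one buffer-sized MDS block at a time.
- We derive the optimal cache allocation. In the first regime, with Zipf exponent below one, we find a sharp threshold for delivery at the full link rate.
- We determine the order of the optimal delay for every $B$. The two strategies of [1] are its endpoints.
- For $B\ge K$ and a library of size $\Theta(naS)$, we find the optimal common start-up delay.

The main difficulty is the converse. A node selects its neighbors adaptively and can wait for lucky ones, so the caches it reads are not a random sample. We show that they can be covered by a random sample, apart from a sharply bounded number of slots. The coupling uses the soft local time method of Popov and Teixeira [13].

### C. Organization

Section II gives the model and Section III the reception strategies. Section IV states the trade-off, and Section V optimizes the cache allocation. Section VI compares the strategies, Section VII treats start-up delay, and Section VIII concludes. Longer proofs are in the Appendix.

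### D. Notations

Limits are taken as $n\to\infty$, and $x\sim y$ means $x/y\to1$. Entropies of data are measured in subpackets, and divergences in nats. We write $Z_A=(Z_v)_{v\in A}$ and $\bar a=-\ln(1-a)$.

## II. Prerequisite and System Model

### A. MDS Coding over Generations

A subpacket is an element of $GF(q)$ with $q\ge n$. A *generation* is a block of $b$ consecutive subpackets of one object, and the last generation is padded if necessary. A Reed–Solomon code turns a generation into as many as $n$ coded subpackets, any $b$ of which determine it. A node that caches one of them is a *holder* of the generation.

### B. System Model

The library has $M$ objects, each consisting of $K$ subpackets $W_{m,1},\dots,W_{m,K}$. All subpackets are independent and uniform. Object $m$ is requested with probability $p_m=m^{-\alpha}/H_\alpha(M)$, where $H_\alpha(M)=\sum_{i\le M}i^{-\alpha}$. As in [1],
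$$M=\Theta(n^\beta),\quad K=\Theta(n^\gamma),\quad S=\Theta(K),\quad a=\Omega(\log n/n),$$
with $0<\beta,\gamma<1$. We also assume $a=o(1)$, so that $\bar a\sim a$.

The unit area is divided into cells of area $a$, and all positions are redrawn independently and uniformly in every slot. Time is counted in the slots allocated to the requesting node $u$, which do not depend on its contacts. The set $N_t$ of nodes in its cell in slot $t$ therefore contains $u$ and each other node independently with probability $a$. The sets $N_t$ are independent of each other and of the library.

**Content placement phase:** Node $v$ stores an arbitrary function $Z_v$ of the library, with $H(Z_v)\le S$. Caches do not change during delivery.

**Content delivery phase:** A request starts with an empty buffer $U_0$. In slot $t$, node $u$ does the following.

1. It selects one node $v_t\in N_t$. Selecting itself means idling or reading its own cache.
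2. It receives one subpacket $Y_t$, an arbitrary function of $(Z_{v_t},U_{t-1})$.
3. From $(U_{t-1},Y_t)$, it computes a new buffer state $U_t\in GF(q)^B$ and *releases* zero or more further subpackets of the object to the player, in order and without error.

Released subpackets cannot be read back. The selection, the number released, and the functions used may depend on $u$, $m$, and $N_1,\dots,N_t$, but not on the values of the subpackets. The contact history is not charged to the buffer.

### C. Performance Metrics

**Definition 1 (Delay).** Let $T$ be the slot in which the last subpacket is released, and let $D_{u,m}=\mathbb E[T]$ when $u$ requests $m$. The average delay is $D_{avg}=\frac1n\sum_{u,m}p_mD_{u,m}$. Its infimum over all schemes is $D^*_{avg}$.

Since $Y_1,\dots,Y_T$ determine the object, always $T\ge K$. We keep the scheduling of [1], under which a node is allocated one slot in $\Theta(na)$. The per-node throughput is then $\lambda=\Theta(1/(naD_{avg}))$ [1, Theorem 1], so it suffices to study the delay.

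## III. Content Delivery Protocol and Reception Strategies

In both strategies below, the coded subpackets of all objects are listed generation by generation and dealt cyclically to the nodes. A list of length at most $nS$ fits in the caches, and any $n$ consecutive entries go to distinct nodes.

### A. Block Reception

The node collects one generation of size $b\le B$, releases it, and proceeds to the next. The cases $b=1$ and $b=K$ are the sequential and random reception of [1].

### B. Staggered Reception

The node works on $L$ consecutive generations at once. Given integers $L,b,r$, put
$$z=(1-a)^r,\qquad \pi_k=z^{k-1}(1-z),\qquad b_k=\Big\lceil \frac{b\,\pi_k}{1-z^L}\Big\rceil\quad(1\le k\le L).\tag{1}$$
Then $b\le\sum_kb_k\le b+L$. Each generation has $r+b+L$ holders.

Delivery proceeds in rounds. In round $i$, generation $i-L+k$, if it exists, is in *position* $k$ and has a quota of $b_k$ new coded subpackets.

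Before each slot, the node designates $r$ unused holders, other than itself, for each generation whose quota is still open. Among the designated holders in its cell, it selects one whose generation has the smallest position. The round ends when all quotas are met. The generation in position 1 is then decoded and released.

## IV. Throughput–Delay Trade-off

For a rate $0<\rho\le1$, in subpackets per slot, define
$$\ell(\rho)=-\ln(1-\rho)=\sum_{k\ge1}\frac{\rho^k}{k},\qquad 
\varphi(\rho)=1-\frac{1-\rho}{\rho}\,\ell(\rho)=\sum_{k\ge1}\frac{\rho^k}{k(k+1)}.$$
Here $\ell(1)=\infty$ and $\varphi(1)=1$, and both functions vanish at $0$. We distinguish two regimes, each with its own storage cost $c$.

- **Regime I:** $B\to\infty$ and $B=o(K)$. Here $c(\rho)=\frac KB\varphi(\rho)$.
- **Regime II:** $B\ge K$. Here $c(\rho)=\ell(\rho)$.

The two series give
$$\frac\rho2\le\varphi(\rho)\le\rho,\qquad 2\varphi(\rho)\le\ell(\rho)\le\frac{\rho}{1-\rho},\qquad c(x\rho)\le x\,c(\rho)\quad(0<x\le1).\tag{2}$$

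**Theorem 1.** *Consider the model of Section II in Regime I or II. For every $\varepsilon>0$ and all sufficiently large $n$, the following hold.*

*(a) Every scheme satisfies, for every node $u$,*
$$\sum_{m=1}^M c\Big(\frac{K}{(1+\varepsilon)D_{u,m}}\Big)\le naS.$$

*(b) If $\rho_1,\dots,\rho_M\in(0,1]$ satisfy $\sum_m c(\rho_m)\le naS$, then some scheme has $D_{u,m}\le(1+\varepsilon)K/\rho_m$ for all $u$ and $m$. Staggered reception suffices in Regime I, and block reception with $b=K$ suffices in Regime II.*

*Proof:* See Appendix B for (b) and Appendix C for (a). ∎

The converse rests on three lemmas. Fix $u$. Let $A(s)$ be the random set containing $u$ and each other node independently with probability $1-e^{-\bar as}$. For integer $s$, it is distributed as the set of all nodes met in $s$ slots.

List the subpackets of the library as $V_1,V_2,\dots$ in any order that preserves the order within each object, and put
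$$f_k(s)=\mathbb E\,I(V_k;Z_{A(s)}\mid V_{<k})\in[0,1].$$
The expectation is over $A(s)$, and $f_k$ is nondecreasing. We write $f_{m,j}$ when $V_k=W_{m,j}$. The first lemma is the inequality of [8], [9], adapted to random sample sizes.

**Lemma 1.** *If $\Lambda_1,\dots,\Lambda_N$ are positive random variables and each stochastically dominates its predecessor, then*
$$\sum_{k\le N}\mathbb E\Big[\frac{f_k(\Lambda_k)}{\Lambda_k}\Big]\le S\big(n\bar a+\mathbb E[1/\Lambda_1]\big).$$

*Proof:* Let $G_k(s)=\mathbb E\,H(Z_{A(s)}\mid V_{<k})$, so that $f_k=G_k-G_{k+1}$. The set $A(s+h)$ is distributed as the union of $A(s)$ and an independent copy $A'(h)$. Hence
$$G_k(s+h)-G_k(s)=\mathbb E\,H(Z_{A'(h)}\mid Z_{A(s)},V_{<k}),$$
which is nonincreasing in $s$. So the continuous nonnegative function $G_k$ is concave, and $G_k(s)/s$ is nonincreasing. It follows that
$$\mathbb E[G_{k+1}(\Lambda_k)/\Lambda_k]\ge \mathbb E[G_{k+1}(\Lambda_{k+1})/\Lambda_{k+1}].$$
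The sum therefore telescopes to at most $\mathbb E[G_1(\Lambda_1)/\Lambda_1]$. Finally, $G_1(s)\le S(1+n\bar as)$. ∎

Now fix a request of $u$ for object $m$. Slots $t\le0$ and slots after completion are regarded as idle. Let $\mathcal E$ be an event determined by the contacts, with $\mathbb P(\mathcal E)=e^{-R}$, and let $\mathbb Q=\mathbb P(\cdot\mid\mathcal E)$.

Let $\kappa_t$ be the $\mathbb Q$-expected divergence of $\mathbb Q(N_t\in\cdot\mid N_{<t})$ from $\mathbb P(N_t\in\cdot)$, with $\kappa_t=0$ for $t\le0$. Since $d\mathbb Q/d\mathbb P\le e^R$, the chain rule gives
$$\sum_t\kappa_t\le R.\tag{3}$$

Consider a window of slots $t+1,\dots,t+w$, together with numbers $\delta,\theta_1,\dots,\theta_w\in(0,1]$. Put $\sigma_x=\theta_1+\dots+\theta_x$ and
$$\chi(\theta)=\max_{y\ge0}\,(1-e^{-y}-\theta y)=1-\theta+\theta\ln\theta,\qquad 
\Xi=\sum_{i=1}^w\Big[(1+\delta)\chi(\theta_i)+\frac{\kappa_{t+i}}\delta\Big].$$

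**Lemma 2.** *Using auxiliary randomness, the slots of the window can be marked as regular or exceptional so that the following hold under $\mathbb Q$.*

*(i) The expected number of exceptional slots is at most $\Xi$.*

*(ii) Let $C_x$ consist of $u$ and the nodes selected in the regular slots among the first $x$. For $s\ge(1+\delta)^2\sigma_x$, there is a coupling in which $C_x\subseteq A(s)$ with probability at least $1-1/(\delta^2\sigma_x)$.*

*Proof:* See Appendix A. ∎

An exceptional slot delivers only one subpacket, however valuable the cache that was found. This gives the following inequality.

**Lemma 3.** *Let $\mathcal J$ be a set of subpacket indices, and let $x_j\le w$ be positive integers, nondecreasing in $j\in\mathcal J$. Suppose that on $\mathcal E$, each $W_{m,j}$ with $j\in\mathcal J$ is released in one of the slots $t+1,\dots,t+x_j$. If $s_j\ge(1+\delta)^2\sigma_{x_j}$, then*
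$$\sum_{j\in\mathcal J}\Big[1-f_{m,j}(s_j)-\frac1{\delta^2\sigma_{x_j}}\Big]\le B+\Xi.$$
*For $t\le0$, the term $B$ may be omitted.*

*Proof:* Fix a contact history in $\mathcal E$ and the marks. The library is still uniform. Let $U^*$ consist of $U_t$ and the downloads in the exceptional slots.

From $U^*$ and $Z_{C_x}$, one can replay the first $x$ slots of the window. So $U^*$ and $Z_{C_{x_j}}$ determine $W_{m,j}$. With $P_j$ denoting the predecessors of $W_{m,j}$ in the list,
$$H(W_{m,j}\mid P_j,Z_{C_{x_j}})=H(U^*\mid P_j,Z_{C_{x_j}})-H(U^*\mid W_{m,j},P_j,Z_{C_{x_j}}).$$
The conditioning variables are nested as $j$ increases, so the sum over $j\in\mathcal J$ is at most $H(U^*)$. This is at most $H(U_t)$ plus the number of exceptional slots.

Now average under $\mathbb Q$ and use Lemma 2(i). The quantity $H(W_{m,j}\mid P_j,Z_C)$ lies in $[0,1]$ and does not increase as $C$ grows. By Lemma 2(ii), its mean at $C=C_{x_j}$ is at least $1-f_{m,j}(s_j)-1/(\delta^2\sigma_{x_j})$. ∎

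## V. Optimal Caching in Mobile Networks with Playback Buffers

### A. Problem Formulation

By Theorem 1, optimizing over all codes reduces to the convex program
$$D^\circ=\min_{\rho_1,\dots,\rho_M\in(0,1]}\ \sum_{m=1}^M\frac{Kp_m}{\rho_m}\qquad\text{subject to}\qquad\sum_{m=1}^Mc(\rho_m)\le naS.\tag{4}$$
We use the abbreviations
$$\Gamma=\frac{BnaS}{K},\qquad \Psi=\Big(\sum_m\sqrt{p_m}\Big)^2=\frac{H_{\alpha/2}(M)^2}{H_\alpha(M)}.$$
In Regime I, the constraint reads $\sum_m\varphi(\rho_m)\le\Gamma$. Thus $\Gamma$ is the number of objects that can be served at the full link rate.

### B. Optimal Cache Allocation Strategy

**Proposition 1.** *In Regime I with $\Gamma\ge M$, the solution of (4) is $\hat\rho_m=1$ for all $m$. In all other cases it is given by*
$$\ell(\hat\rho_m)-\hat\rho_m=\nu p_m\quad\text{(Regime I)},\qquad \frac{\hat\rho_m^2}{1-\hat\rho_m}=\nu p_m\quad\text{(Regime II)},$$
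*where $\nu>0$ makes the constraint tight.*

*Proof:* The first claim follows from $\varphi(1)=1$. Otherwise, the Lagrangian is stationary when $\rho_m^2c'(\rho_m)$ is proportional to $p_m$. We have $\rho^2\varphi'(\rho)=\ell(\rho)-\rho$ and $\rho^2\ell'(\rho)=\rho^2/(1-\rho)$. Both increase continuously from $0$ to $\infty$ on $(0,1)$, so a suitable $\nu$ exists. Convexity gives optimality. ∎

For small rates, both formulas reduce to the square-root allocation of [1].

### C. Optimal Performance

**Theorem 2.** *In the model of Section II, the following hold.*

*(i) In Regimes I and II, $D^*_{avg}\sim D^\circ$.*

*(ii) In Regime I with $\Gamma=o(\Psi)$,*
$$D^*_{avg}\sim\frac{K^2\Psi}{2B\,naS}.$$

*(iii) In Regime I with $\alpha<1$, we have $D^*_{avg}\sim K$ if and only if $\liminf\Gamma/M\ge1$.*

*(iv) For every sequence of buffer sizes $B\ge1$,*
$$D^*_{avg}=\Theta\Big(\max\Big\{K,\ \frac{K\Psi}{\min\{B,K\}\,na}\Big\}\Big).$$

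*Proof:* See Appendix D. ∎

The corresponding per-node throughput is
$$\lambda=\Theta\Big(\min\Big\{\frac1{naK},\ \frac{\min\{B,K\}}{K\Psi}\Big\}\Big).$$

With $X_m$ replicas of each subpacket, the objective of [1] for uncoded sequential reception is $\sum_mKp_m/(aX_m)$. Its minimum under $\sum_mKX_m\le nS$ is $K^2\Psi/(naS)$. Part (ii) says that when storage is scarce, the buffer divides this delay by $(2+o(1))B$, and that no code does better.

## VI. Numerical Evaluation and Performance Comparison

Block reception with $b=B$ needs about $\ell(\rho)/a$ holders per generation to reach rate $\rho$. Its cost is therefore $\frac KB\ell(\rho)$, against the optimal $\frac KB\varphi(\rho)$. The table evaluates these two limiting costs in units of $K/B$.

| Rate $\rho$ | 0.1 | 0.5 | 0.9 | 0.99 | 1 |
|---|---|---|---|---|---|
| Block reception | 0.105 | 0.693 | 2.303 | 4.605 | $\infty$ |
| Staggered reception | 0.052 | 0.307 | 0.744 | 0.953 | 1 |
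| Ratio | 2.04 | 2.26 | 3.09 | 4.83 | $\infty$ |

At low rates, the factor 2 arises because block reception leaves the buffer half empty on average. At high rates, staggering also fills the slots in which no holder of the most urgent generation is present. The storage that lets staggered reception approach the full link rate gives block reception only the rate $1-1/e$.

## VII. Extension to the Start-up Delay

Let $B\ge K$, and fix a playback rate $\rho\in(0,1)$. Call a start-up delay $d$ *feasible* if some scheme has the following property. For every node and every object, with probability at least $1/2$, each subpacket $j$ is released by slot $d+j/\rho$. Let $d^*$ be the infimum of the feasible delays.

**Theorem 3.** *Suppose that $B\ge K$ and $naS/M\to\zeta\in(0,\infty)$. Put $\eta=\rho/(1-\rho)$. Then*
$$d^*\sim\frac{K}{\eta\,(e^{\zeta/\eta}-1)}.$$
*A delay larger by any fixed factor is achievable with success probability $1-o(1)$.*

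*Proof:* See Appendix E. ∎

This has the form of the harmonic broadcasting law [4], [6], with $\zeta$ in the role of the server bandwidth. The restriction to one of the randomly present neighbors in each slot replaces the playback rate $\rho$ by $\rho/(1-\rho)$.

## VIII. Concluding Remarks

This paper determined the value of a playback buffer for single-hop delivery under reshuffling mobility. The gain of coded over sequential reception grows linearly in the buffer size until the buffer holds an entire object or the link is saturated. In Regimes I and II, separate MDS codes are optimal to first order.

The leading constant remains open for bounded $B$, and when $B/K$ tends to a number in $(0,1)$. In these cases Theorem 2 gives only the order. Relaying, contact-dependent slot allocation, and correlated mobility are not covered by our converse.

## Appendix

### A. Proof of Lemma 2

*Marking.* Consider slot $t+i$, and condition on the earlier contacts. Let $\kappa$ be the divergence of the conditional law of $N_{t+i}$ under $\mathbb Q$ from its law under $\mathbb P$. For $v\ne u$, let $\mu(v)$ be the conditional $\mathbb Q$-probability of selecting $v$.

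Let $F$ be a set of nodes other than $u$. A node of $F$ can be selected only if $N_{t+i}$ meets $F$, which has $\mathbb P$-probability $p=1-e^{-\bar a|F|}$. Apply the variational inequality for divergence to $\delta$ times the indicator of this event:
$$\delta\mu(F)\le\kappa+\ln\big(1+p(e^\delta-1)\big)\le\kappa+\delta(1+\delta)p.$$
Put $\mu^*_i=(1+\delta)\theta_i\bar a$ and take $F=\{v:\mu(v)>\mu^*_i\}$. By the definition of $\chi$,
$$\sum_v(\mu(v)-\mu^*_i)^+\le(1+\delta)\chi(\theta_i)+\kappa/\delta.\tag{5}$$

If $v\neq u$ is selected, mark the slot regular with probability $\min\{1,\mu^*_i/\mu(v)\}$, using a fresh coin. If $u$ is selected, mark it regular. The left side of (5) is the conditional probability that the slot is exceptional. Averaging and summing over $i$ proves (i).

*Coupling.* Let $X_i$ be the node selected in slot $t+i$ if that slot is regular, and $u$ otherwise. By the marking rule, the conditional law $\mu_i$ of $X_i$ given $X_1,\dots,X_{i-1}$ satisfies $\mu_i(v)\le\mu^*_i$ for all $v\ne u$. We generate this sequence by the method of [13].

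Give each $v\ne u$ an independent unit exponential threshold $E_v$ and a level, initially zero. At step $i$, let $F_i$ be the set of nodes other than $u$ that have not yet appeared. Introduce a dummy with a fresh unit exponential threshold. Raise the level of each $v\in F_i$ at speed $\mu_i(v)$, and that of the dummy at speed $1-\mu_i(F_i)$. Stop when a threshold is first reached, after a time $\xi_i$.

If that threshold belongs to $v$, set $X_i=v$. If it belongs to the dummy, draw $X_i$ from $\mu_i$ conditioned on the complement of $F_i$.

By memorylessness, the remaining gaps between thresholds and levels are independent unit exponentials at each step, given the past. The speeds sum to one. Hence $(X_i)$ has the required law, and the $\xi_i$ are independent unit exponentials.

Every $v\ne u$ in $C_x$ satisfies
$$E_v\le\sum_{i\le x}\mu^*_i\xi_i=(1+\delta)\bar a\sum_{i\le x}\theta_i\xi_i.$$
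Realize $A(s)$ as $\{u\}\cup\{v:E_v\le\bar as\}$. Then $C_x\subseteq A(s)$ unless $\sum_{i\le x}\theta_i\xi_i>(1+\delta)\sigma_x$. This sum has mean $\sigma_x$ and variance at most $\sigma_x$, so Chebyshev's inequality proves (ii). ∎

### B. Proof of Theorem 1(b)

Replace each $\rho_m$ by $\rho_m/(1+\varepsilon)$. By (2), we then have $\rho_m\le1/(1+\varepsilon)$ and $\sum_mc(\rho_m)\le naS/(1+\varepsilon)$. Since $\varepsilon$ is arbitrary, it suffices to achieve delays $(1+o(1))K/\rho_m$ for these new rates.

Fix an object and write $\rho=\rho_m$. All estimates are uniform in $m$, and constants in $O(\cdot)$ depend only on $\varepsilon$.

**Regime II.** Use one generation with $\lceil\ell(\rho)/\bar a\rceil+K=o(n)$ holders. Until decoding, at least $\ell(\rho)/\bar a$ unused holders other than $u$ remain. Each slot thus succeeds with probability at least $\rho$, and $D_{u,m}\le K/\rho$. The total storage is at most $nS/(1+\varepsilon)+M(K+1)\le nS$.

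**Regime I.** Let $L$ be a large constant, and set
$$r=\Big\lceil\frac{\ell(\rho)}{L\bar a}\Big\rceil,\qquad\rho'=1-(1-a)^{rL},\qquad b=\Big\lfloor\frac{B-L^2}{2+L\varphi(\rho')/\ell(\rho')}\Big\rfloor.$$
Then $\ell(\rho')=L\bar ar$ and $\rho\le\rho'\le\rho+L\bar a$. By (2), the ratio $\varphi(\rho')/\ell(\rho')$ lies between $(1-\rho')/2$ and $1/2$. Hence
$$b\to\infty,\qquad Lb=O(B),\qquad b=\big(1-O(1/L)\big)\frac{B\bar ar}{\varphi(\rho')}.\tag{6}$$
Use staggered reception with these parameters. Since $L(r+b+L)=o(n)$, any $L$ consecutive generations have disjoint sets of holders.

*Buffer.* The generation in position $k$ occupies at most $b_k+\dots+b_L$ subpackets. By (1), the total occupancy is at most
$$L^2+\frac b{\rho'}\sum_{k=1}^L(z^{k-1}-z^L)\le L^2+b+\frac b{\rho'}\int_0^L(z^y-z^L)\,dy=L^2+b+\frac{bL\varphi(\rho')}{\ell(\rho')}\le B.$$

*Delay.* While its quota is open, position $k$ is served in each slot with conditional probability at least $\pi_k$. Its completion time is therefore stochastically dominated by a sum of $b_k$ geometric variables. That sum has mean $b_k/\pi_k$ and standard deviation at most $\sqrt{b_k}/\pi_k$.

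Since $\pi_k/\rho'\ge(1-\rho')/L$, all quotas tend to infinity. The expected length of a round is thus at most
$$\max_k\frac{b_k}{\pi_k}+\sum_{k=1}^L\frac{\sqrt{b_k}}{\pi_k}=(1+o(1))\frac b{\rho'}.$$
There are at most $K/b+L$ rounds, and $Lb=o(K)$. Hence $D_{u,m}\le(1+o(1))K/\rho$.

*Storage.* We have $\varphi(\rho')\le\varphi(\rho)+O(L\bar a)$. By (6), the object uses
$$\lceil K/b\rceil(r+b+L)\le\big(1+O(1/L)\big)\frac{c(\rho)}{\bar a}+O(K)$$
subpackets. Since $MK=o(nS)$, the sum over all objects is at most $nS$ when $L$ is large enough. ∎

### C. Proof of Theorem 1(a)

Fix $u$, and put $\rho_m=K/((1+\varepsilon)D_{u,m})\le1/(1+\varepsilon)$. We prove that
$$\sum_mc(\rho_m)\le(1+o(1))\,naS.\tag{7}$$
By (2), this gives the claim with $(1+\varepsilon)^2$ in place of $1+\varepsilon$, which suffices.

List the library object by object, in order of decreasing $\rho_m$. Objects with $\rho_m=0$ come last and are ignored. Let $F_m=\sum_jf_{m,j}$, which is nondecreasing and at most $K$. Fix a small $\delta>0$. Constants in $O(\cdot)$ depend only on $\varepsilon$, and all estimates are uniform in $m$ for large $n$.

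We construct random variables $\Lambda_m$ that increase stochastically as $\rho_m$ decreases, and that satisfy
$$\mathbb E[1/\Lambda_m]\le1,\qquad\mathbb E\big[F_m(\Lambda_m)/\Lambda_m\big]\ge(1-O(\delta))\,c(\rho_m).\tag{8}$$
Lemma 1, with $\Lambda_m$ assigned to every subpacket of object $m$, then gives (7), because $\delta$ is arbitrary and $na\to\infty$.

Fix $m$. Write $\rho=\rho_m$, $\ell=\ell(\rho)$, $\varphi=\varphi(\rho)$, and $D=K/\rho$. Note that $\chi(1-\rho)=\rho\varphi$. Markov's inequality gives $\mathbb P(T\le D)\ge\varepsilon/(1+\varepsilon)$.

**Regime II.** Apply Lemma 3 to all $K$ subpackets, with
$$\mathcal E=\{T\le D\},\quad t=0,\quad x_j=w=\lfloor D\rfloor,\quad\theta_i=1-\rho,\quad s_j=\Lambda_m:=(1+\delta)^2(D-K).$$
Here $R=O(1)$ and $\sigma_w\to\infty$. Therefore
$$F_m(\Lambda_m)\ge K-D\rho\varphi-O(\delta K)=(D-K)\ell-O(\delta K).$$
Since $(D-K)\ell\ge K(1-\rho)=\Omega(K)$, (8) follows. The constant $\Lambda_m$ increases as $\rho$ decreases.

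**Regime I.** We proceed in three steps.

*Step 1: Fixing the release times.* Put
$$w_*=\frac{B\ell}{\rho\varphi},\qquad w=\lfloor w_*\rfloor,\qquad\Delta=\lceil\delta w\rceil,\qquad J=\lceil D/\Delta\rceil.$$
By (2), $B/\rho\le w=O(B/\rho)$. Thus $w\to\infty$, $w=o(D)$, and $J\le K/(\delta B)+1=o(K)$.

The numbers of subpackets released by the times $\Delta,2\Delta,\dots,J\Delta$ form a nondecreasing sequence with at most $\binom{K+J}J$ possible values. This sequence is determined by the contacts. Hence it is constant on some event $\mathcal E\subseteq\{T\le D\}$ with
$$R\le\ln\frac{1+\varepsilon}{\varepsilon}+\ln\binom{K+J}J=o(K).$$
On $\mathcal E$, subpacket $j$ is released in $(\tau_j-\Delta,\tau_j]$, where the $\tau_j\in\{\Delta,\dots,J\Delta\}$ are deterministic and nondecreasing.

*Step 2: Summing over windows.* For $0\le y\le1$, let
$$\theta(y)=e^{-\ell(1-y)},\qquad\sigma(y)=w_*\int_0^y\theta(y')\,dy'.$$
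Direct integration gives $\int_0^1\theta\,dy=\rho/\ell$ and $\int_0^1(1-y)\theta\,dy=\rho\varphi/\ell^2$. Consequently,
$$\int_0^1\sigma(y)\,dy=\frac B\ell,\qquad\frac B{w_*}+\int_0^1\chi(\theta(y))\,dy=1-\frac\rho\ell.\tag{9}$$

Take $\theta_i=\theta((i-1)/w_*)$. Since $\theta$ increases, $(1-\rho)x\le\sigma_x\le\sigma(x/w_*)$. For each integer $t$ with $\Delta-w\le t\le(J-1)\Delta$, apply Lemma 3 with
$$\mathcal J=\{j:\Delta\le\tau_j-t\le w\},\qquad x_j=\tau_j-t,\qquad s_j=(1+\delta)^2\sigma(x_j/w_*).$$
The terms $1/(\delta^2\sigma_{x_j})$ are $o(1)$. There are at most $D+w$ windows, and each pair $(j,x)$ with $\Delta\le x\le w$ occurs exactly once. Each slot lies in at most $w$ windows. Summing and using (3),
$$\sum_{x=\Delta}^w\Big[K-F_m\big((1+\delta)^2\sigma(x/w_*)\big)-o(K)\Big]\le(D+w)\Big[B+(1+\delta)\sum_{i=1}^w\chi(\theta_i)\Big]+\frac{wR}\delta.$$

Divide by $w_*$. Both sums become Riemann sums of monotone functions, with $0\le F_m\le K$ and $0\le D\chi(\theta(y))\le D\rho\varphi\le K$. Also $DB/w_*\le K$. By (9),
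$$\int_0^1F_m\big((1+\delta)^2\sigma(y)\big)\,dy\ge K-D\Big(1-\frac\rho\ell\Big)-O(\delta K)=\frac{K\varphi}\ell-O(\delta K).\tag{10}$$

Let $Y$ have density $\ell\sigma(y)/B$ on $[0,1]$, and put $\Lambda_m=(1+\delta)^2\sigma(Y)$. Then $\mathbb E[1/\Lambda_m]\le\ell/B\le1$. Moreover, $\mathbb E[F_m(\Lambda_m)/\Lambda_m]$ equals the left side of (10) times $\ell/((1+\delta)^2B)$. Since $\varphi/\ell\ge(1-\rho)/2$, this proves (8).

*Step 3: Ordering the objects.* We have
$$\sigma(Y)=\frac B\varphi\,X,\qquad X=\frac{\theta(Y)-1+\rho}{\rho}.$$
By a change of variables, $X$ has density proportional to $x/(1-\rho+\rho x)$ on $[0,1]$. For $\tilde\rho<\rho$, the ratio of the density at $\tilde\rho$ to that at $\rho$ is proportional to
$$\frac{1-\rho+\rho x}{1-\tilde\rho+\tilde\rho x},$$
which increases in $x$. So $X$ increases stochastically as $\rho$ decreases. The factor $B/\varphi(\rho)$ increases as well. The $\Lambda_m$ therefore have the required order. ∎

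### D. Proof of Theorem 2

(i) By Theorem 1(a), for each $u$ with finite delays, the rates $K/((1+\varepsilon)D_{u,m})$ are feasible in (4). Hence $D^\circ\le(1+\varepsilon)D^*_{avg}$. Theorem 1(b) gives $D^*_{avg}\le(1+\varepsilon)D^\circ$.

(ii) By (2), feasible rates satisfy $\sum_m\rho_m\le2\Gamma$. The Cauchy–Schwarz inequality gives
$$D^\circ\ge\frac{K\Psi}{2\Gamma}.\tag{11}$$
For $0<\delta<1$, the rates $\rho_m=\min\{\delta,\,2(1-\delta)\Gamma\sqrt{p_m/\Psi}\}$ are feasible by (2). They give
$$D^\circ\le \frac K\delta+\frac{K\Psi}{2(1-\delta)\Gamma}.$$
Let $n\to\infty$ and then $\delta\to0$.

(iii) The common rate $\min\{1,\Gamma/M\}$ is feasible, which proves sufficiency. Conversely, suppose $D^\circ\sim K$. For $\alpha<1$ we have $p_m\ge(1-\alpha)/M$, so $\frac1M\sum_m\hat\rho_m\to1$. By convexity,
$$\frac\Gamma M\ge\frac1M\sum_m\varphi(\hat\rho_m)\ge\varphi\Big(\frac1M\sum_m\hat\rho_m\Big)\to1.$$

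(iv) For the upper bound, use block reception with $b=\min\{B,K\}$. Give each generation of object $m$ a total of $r_m+b$ holders, where
$$r_m=\Big\lceil\min\Big\{\frac1{\bar a},\ \frac{nSb}{4K}\sqrt{p_m/\Psi}\Big\}\Big\rceil.$$
The storage is at most $nS/2+O(MK)\le nS$. The delay of object $m$ is at most
$$\frac{2K}{1-e^{-\bar ar_m}}\le2K\Big(1+\frac1{\bar ar_m}\Big).$$
Averaging over $m$ gives the stated order.

For the lower bound, recall that $D^*_{avg}\ge K$. Part (i) and (11) hold along every sequence in Regime I. Hence there is a constant $C$ such that $D^*_{avg}\ge K\Psi/(4\Gamma)$ whenever $n\ge C$ and $C\le B\le K/C$. Otherwise, the exceptions would form a violating sequence in Regime I.

Enlarging the buffer cannot increase $D^*_{avg}$, so the case $B<C$ follows from $B=C$. For $B>K/C$, compare with Regime II. There $\ell(\rho)\ge\rho$ and the Cauchy–Schwarz inequality give $D^\circ\ge K\Psi/(naS)$. Since $S=\Theta(K)$, each of these bounds has the stated order. ∎

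### E. Proof of Theorem 3

Let $d=y_0K$ for a constant $y_0>0$, and put
$$y_j=y_0+\frac j{\eta K},\qquad\zeta_0=\eta\ln\frac{y_K}{y_0}=\eta\ln\Big(1+\frac1{\eta y_0}\Big).$$
It suffices to show that, for large $n$, the delay $d$ is infeasible if $\zeta<\zeta_0$ and is achievable with probability $1-o(1)$ if $\zeta>\zeta_0$. Constants may depend on $\rho$ and $y_0$.

**Converse.** List the subpackets of the library by increasing $j$, breaking ties by $m$. Fix $u$, $m$, and a small $\delta>0$. Let $\mathcal E$ be the event that all deadlines are met, so $R\le\ln2$. The deadline of subpacket $j$ is $K\tau(y_j)$, where $\tau(y)=y+\eta(y-y_0)$.

For $h\in[y_0,y_K]$, define a nondecreasing function $\theta$ on $[0,\tau(h)]$ as follows. It equals $(y_0/h)^\eta$ on $[0,y_0]$, and $\theta(\tau(y))=(y/h)^\eta$ for $y_0\le y\le h$. Then
$$\int_0^{\tau(y)}\theta=y\Big(\frac yh\Big)^\eta,\qquad\int_0^{\tau(h)}\chi(\theta)=\eta\int_{y_0}^h\Big[1-\Big(\frac yh\Big)^\eta\Big]dy.$$
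The second identity follows from the first by integrating $\theta\ln\theta$ by parts.

Apply Lemma 3 to $\mathcal J=\{j:y_j\le h\}$ with $t=0$, $w=\lfloor K\tau(h)\rfloor$, and
$$\theta_i=\theta\Big(\frac{i-1}K\Big),\qquad x_j=\lfloor K\tau(y_j)\rfloor,\qquad s_j(h)=(1+\delta)^2Ky_j\Big(\frac{y_j}h\Big)^\eta.$$
Here $\sigma_{x_j}=\Omega(K)$. Comparing monotone sums with integrals gives, uniformly in $h$,
$$\sum_{j:y_j\le h}f_{m,j}(s_j(h))\ge\sum_{j:y_j\le h}\Big(\frac{y_j}h\Big)^\eta-O(\delta K).\tag{12}$$

Let $\omega$ be the measure with density $(\eta+1)h^{-2}$ on $[y_0,y_K]$ and an atom of mass $1/y_K$ at $y_K$. Let $\Pi\ge1$ satisfy $\mathbb P(\Pi>x)=x^{-\eta-1}$. On $[y_j,y_K]$, the measure $y_j^{\eta+1}h^{-\eta}\omega(dh)$ is the law of $\min\{y_K,y_j\Pi\}$. Define
$$\Lambda_j=s_j\big(\min\{y_K,y_j\Pi\}\big)=(1+\delta)^2Ky_j\max\{\Pi^{-\eta},(y_j/y_K)^\eta\}.$$
These variables increase with $j$ and are $\Omega(K)$. Integrating (12) against $\omega$ and dividing by $(1+\delta)^2K$ yields
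$$\sum_j\mathbb E\Big[\frac{f_{m,j}(\Lambda_j)}{\Lambda_j}\Big]\ge\sum_j\frac1{Ky_j}-O(\delta)\ge\zeta_0-O(\delta).$$
Sum over $m$ and apply Lemma 1. This gives $M(\zeta_0-O(\delta))\le S(n\bar a+1)$, and hence $\zeta\ge\zeta_0$.

**Achievability.** Take a large constant $L$ and a small $\delta>0$. Split each object into $L$ generations of size $b=\lceil K/L\rceil$. Put $t_0=0$ and, for $1\le k\le L$,
$$t_k=d+\frac{(k-1)b}\rho,\qquad g_k=d+(k-1)b\Big(\frac1\eta-\delta\Big),\qquad z_k=1-\frac{(1+\delta)b}{g_k}.$$
Give generation $k$ a total of $r_k+b$ holders, where $r_k=\lceil-\ln z_k/\bar a\rceil$. Each object has $o(n)$ coded subpackets, so these holder sets are disjoint.

In the slots of $(t_{i-1},t_i]$, designate $r_k$ unused holders other than $u$ for each incomplete generation $k\ge i$. Serve the earliest generation that has a designated holder present. While incomplete, generation $k$ is then served with conditional probability at least $z_i\cdots z_{k-1}(1-z_k)-o(1)$.

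The recursion $g_{k+1}=z_kg_k+t_{k+1}-t_k$ shows that
$$g_k=\sum_{i\le k}(t_i-t_{i-1})\,z_i\cdots z_{k-1}.$$
So the lower bounds on the service probabilities of generation $k$, summed up to time $t_k$, total $(1+\delta-o(1))b$. By comparison with independent Bernoulli trials, every generation $k$ is complete by time $t_k$ with probability $1-o(1)$. All deadlines are then met.

The storage per object is $\frac1{\bar a}\sum_k(-\ln z_k)+O(K)$. The sum $\sum_k(-\ln z_k)$ approaches $\zeta_0$ as $L\to\infty$ and $\delta\to0$. If $\zeta>\zeta_0$, the total storage is therefore at most $nS$ for suitable $L$ and $\delta$. ∎
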